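# Identifying the Structure of Nonsmooth Neural Networks Through Dual Averaging Without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Lee (2022) showed that their dual averaging method, RMDA, identifies in finite time the structure that a regularizer induces at the limit of its iterates. Their theorem presupposes that this limit exists, that consecutive iterates differ very little, that the loss has a Lipschitz gradient, and that the limit is nondegenerate. We prove an identification theorem with none of these four hypotheses. The loss is locally Lipschitz and tame, as for ReLU networks trained by backpropagation, and the regularizer is convex and tame. With a learning rate proportional to $(\log\log t)/t$ and almost any initial point, almost every bounded run of RMDA converges to a single stationary point. A rounding step, which uses only the proximal operator and leaves the trajectory unchanged, then outputs points on the active manifold of that limit at all large iterations, even if the limit is degenerate. For general schedules, we also prove the original theorem without its increment and smoothness conditions.

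## 1 Introduction

A regularizer is added to the training objective of a neural network (NN) so that the trained model has a property such as group sparsity, low rank, or binary weights. Convergence alone does not deliver this property. For example, $\frac12(x-1)^2+|x|$ is minimized at $0$, and the points $x^t=1/t$ approach $0$ with vanishing derivatives, yet none of them is sparse. We want a stochastic algorithm that provably converges, and whose outputs have exactly the structure of its limit from some iteration on.

We consider
$$\min_{W\in\mathcal E}\ F(W):=f(W)+\psi(W),\qquad f(W):=\mathbb E_{\xi}[f_\xi(W)],\qquad \mathcal E=\mathbb R^n. \tag{1}$$
For the usual regularizers $\psi$, the points near $W^*$ that share its structure form the *active manifold* at $W^*$ (Lewis, 2002). For smooth $f$, Hare and Lewis (2004) showed that asymptotically stationary sequences approaching $W^*$ enter this manifold under the *nondegeneracy* condition
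$$-\nabla f(W^*)\in\operatorname{relint}\partial\psi(W^*). \tag{2}$$
The example above violates (2).

Under (2), identification is known for regularized dual averaging (Xiao, 2010) on problems with convexity or growth conditions (Lee and Wright, 2012; Duchi and Ruan, 2021), and for variance-reduced methods on convex problems (Poon et al., 2018; Dai et al., 2023). Huang and Lee (2022, Theorem 2) treated nonconvex losses with RMDA. Besides (2) and Lipschitz gradients, they assume that the iterates converge and that
$$\|W^{t+1}-W^t\|/\tau_t\to0\quad\text{almost surely}, \tag{3}$$
where $\tau_t$ is the weight of the newest gradient in the average. Their adaptive extension (Huang and Lee, 2024) keeps these assumptions and leaves convergence open.

The strongest stochastic result we know is due to Qiu, Jiang and Milzarek (2023). They prove convergence and identification for a different method, Norm-SGD, on definable problems with convex $\psi$. They still need (2) and a Lipschitz gradient, so neither ReLU networks nor the example above is covered. For nonsmooth definable functions, Lai and Song (2025) prove convergence of bounded subgradient sequences with steps of order $1/t$, but such sequences need not identify any structure.

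Degeneracy has mostly been studied for deterministic methods. Fadili et al. (2018) confine the iterates between two strata, and Díaz et al. (2026) treat convex primal-dual methods. Facchinei et al. (1998) recover active constraints with a threshold that vanishes more slowly than the error, and Xia et al. (2026) recover supports in this way. Both papers include logarithmic thresholds, a device we borrow. Bareilles et al. (2023) use a proximal step as the threshold, under a "normal ascent" condition on the nonsmooth function.

Our starting point is that dual averaging implicitly adds a term $\frac{\epsilon_t}{2}\|W-W^0\|^2$ to the objective (Jelassi and Defazio, 2020; Liu et al., 2025). For almost every $W^0$, the stationary points of the perturbed objectives form isolated curves, as in the homotopy methods of Chow et al. (1978). We show that RMDA follows one of these curves when $\epsilon_t$ varies slowly. Attouch and Cominetti (1996) proved tracking results of this kind for convex flows. Tracking yields convergence and an error bound. To turn the bound into identification, we compute a vector in $\operatorname{relint}\partial\psi(W^*)$ by averaging random proximal residuals.

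Our contributions are as follows.

- ***Convergence is proved.*** Bounded runs of RMDA converge to one stationary point for nonsmooth nonconvex tame losses and all convex tame regularizers. The noise needs only a moment of some order $q>1$ (Theorem 2).
- ***Identification without nondegeneracy.*** The rounded outputs identify the active manifold whenever the regularizer has one at the limit (Theorem 3). To our knowledge, this is the first such guarantee for a stochastic method and general partly smooth convex regularizers, even with smooth losses.
- ***Stable structure without rounding.*** For smooth losses, the structure of RMDA's own iterates is eventually constant, also at degenerate limits (Theorem 3).
- ***General schedules.*** The theorem of Huang and Lee holds without (3) and without smoothness. At isolated stationary points of tame problems, rounding also removes (2) (Theorem 1).

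These guarantees are asymptotic. Theorems 2 and 3 need a slowly vanishing $\epsilon_t$, and their error bound is correspondingly slow. Qiu et al. allow every initial point and every o-minimal structure, and they give complexity bounds. We do not improve those aspects of their work.

## 2 Algorithm

RMDA uses deterministic learning rates $\eta_t>0$, scaling factors $\beta_t>0$, and momentum parameters $c_t\in[0,1]$. Huang and Lee take $\beta_t=\sqrt t$. Let $G^t$ be a stochastic gradient at $W^{t-1}$, and set
$$s_t:=\eta_t\beta_t,\quad \alpha_t:=\sum_{k\le t}s_k,\quad \tau_t:=\frac{s_t}{\alpha_t},\quad \epsilon_t:=\frac{\beta_t}{\alpha_t},\quad m^t:=\frac1{\alpha_t}\sum_{k\le t}s_kG^k. \tag{4}$$
The iteration is
$$\tilde W^t\in\operatorname*{arg\,min}_W\ \langle m^t,W\rangle+\psi(W)+\frac{\epsilon_t}{2}\|W-W^0\|^2,\qquad W^t=(1-c_t)W^{t-1}+c_t\tilde W^t. \tag{5}$$
Its optimality condition reads
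$$U^t:=-m^t-\epsilon_t(\tilde W^t-W^0)\in\partial\psi(\tilde W^t). \tag{6}$$

For convex $\psi$ we add a rounding step with radius
$$\delta_t:=\frac1{\log(e+1/\sigma_t)},\qquad \sigma_t:=\epsilon_t+\frac1{\alpha_t}\sum_{k\le t}s_k\Big(\|W^{k-1}-\tilde W^t\|^2+\frac1k\Big). \tag{7}$$
Expanding the square shows that $\sigma_t$ can be maintained through running averages. Let $H^1,H^2,\dots$ be independent standard Gaussian vectors, independent of the run (5), and put
$$Y^t:=\frac{(I-\operatorname{prox}_{\delta_t\psi})(\tilde W^t+\delta_tH^t)}{\delta_t},\qquad S^t:=\frac1t\sum_{k\le t}Y^k,\qquad \hat W^t:=\operatorname{prox}_{\delta_t\psi}(\tilde W^t+\delta_tS^t). \tag{8}$$

> **Algorithm 1: RMDA with rounding.** Given $W^0$ and the schedules, for $t=1,\dots,T$:
> 1. Sample $G^t$ at $W^{t-1}$ and update (4).
> 2. Compute $\tilde W^t$ and $W^t$ by (5).
> 3. Update $\delta_t$ and $S^t$ by (7) and (8).
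>
> Output $\hat W^T$.

Steps 1 and 2 are exactly RMDA. Step 3 costs one proximal evaluation and needs no gradient and no new hyperparameter. The shift by $S^t$ is essential. If $\psi$ is the indicator of $[0,\infty)$, an unshifted proximal step never moves a positive number to zero.

## 3 Analysis

We write $\partial\psi$ for the limiting subdifferential, $B(x,r)$ for a closed ball, and $B_R:=B(0,R)$.

**Definition 1** (Lewis, 2002). The function $\psi$ is *partly smooth* at $W^*$ relative to $\mathcal M\ni W^*$ if:

1. near $W^*$, $\mathcal M$ is a $C^2$ manifold on which $\psi$ is $C^2$;
2. at nearby points of $\mathcal M$, $\psi$ is subdifferentially regular and has a subgradient;
3. the affine hull of $\partial\psi(W^*)$ is a translate of the normal space of $\mathcal M$ at $W^*$;
4. the restriction of $\partial\psi$ to $\mathcal M$ is continuous at $W^*$.

**Definition 2.** The function $\psi$ is *prox-regular* at $W^*$ if for each $U^*\in\partial\psi(W^*)$ there is $\rho>0$ such that $\psi(y)\ge\psi(x)+\langle U,y-x\rangle-\frac\rho2\|y-x\|^2$ whenever $U\in\partial\psi(x)$ and $(x,y,\psi(x),U)$ is near $(W^*,W^*,\psi(W^*),U^*)$.

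Convex functions are prox-regular. Theorem 5.3 of Hare and Lewis (2004), applied to $\psi-\langle U^*,\cdot\rangle$, gives the following.

**Fact 1.** *Let $\psi$ be prox-regular at $W^*$ and partly smooth there relative to $\mathcal M$. Suppose $x^t\to W^*$, $\psi(x^t)\to\psi(W^*)$, and some subgradients of $\psi$ at $x^t$ converge to $U^*\in\operatorname{relint}\partial\psi(W^*)$. Then $x^t\in\mathcal M$ for all large $t$.*

To allow nonsmooth losses, we replace $\nabla f$ by a set-valued map $D$. The stationary set is $\mathcal Z:=\{W:0\in D(W)+\partial\psi(W)\}$. For $D=\{\nabla f\}$ this is ordinary stationarity. Let $(\mathcal F_t)$ be the filtration of the run, and let $\mathcal B$ be the event that $\{\tilde W^t\}$ is bounded.

**Assumption 1.** The function $\psi$ is proper and lower semicontinuous, and the minimizers in (5) exist and are chosen measurably. The map $D$ has a closed graph and nonempty convex values, and is bounded on bounded sets. Each $G^t$ is integrable, and $g^t:=\mathbb E[G^t\mid\mathcal F_{t-1}]\in D(W^{t-1})$. For some $q\in(1,2]$,
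$$\sup_t\mathbb E[\|G^t-g^t\|^q\mid\mathcal F_{t-1}]<\infty\quad\text{almost surely on }\mathcal B.$$

Following Bolte and Pauwels (2021), $D$ is *conservative* for a locally Lipschitz $f$ if along every absolutely continuous curve $x(\cdot)$, for almost every $s$,
$$(f\circ x)'(s)=\langle g,\dot x(s)\rangle\quad\text{for all }g\in D(x(s)).$$

**Assumption 2** (tameness). The function $\psi$ is convex, $f$ is locally Lipschitz, and $D$ is conservative for $f$. The restrictions of $f$, $D$ and $\psi$ to every ball are definable in one polynomially bounded o-minimal structure.

A reader may take "definable" to mean semialgebraic or, more generally, globally subanalytic. Since only restrictions to balls matter, every analytic $f$ is allowed.

### 3.1 Theoretical Results

All proofs are in Appendix A. The limit $W^*$ may be random and need not take any single value with positive probability. We first show that variance reduction does not require (3).

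**Lemma 1.** *Let Assumption 1 hold, with $\sum c_t=\sum\tau_t=\infty$, $\sum\tau_t^q<\infty$ and $\epsilon_t\to0$. Almost surely on the event that $\tilde W^t$ converges, its limit $W^*$ satisfies*
$$W^t\to W^*,\qquad \operatorname{dist}(m^t,D(W^*))\to0,\qquad \psi(\tilde W^t)\to\psi(W^*)<\infty,$$
*and $-g\in\partial\psi(W^*)$ for every cluster point $g$ of $\{m^t\}$. In particular, $W^*\in\mathcal Z$.*

The next lemma concerns rounding alone, so it also applies to other algorithms.

**Lemma 2.** *Let $\psi$ be proper, lower semicontinuous and convex, with $\partial\psi(W^*)\ne\emptyset$. Apply (8) to any deterministic sequences with $0<\delta_t\to0$ and $\|\tilde W^t-W^*\|=o(\delta_t)$. Then, almost surely:*

- *$S^t$ converges to a point of $\operatorname{relint}\partial\psi(W^*)$;*
- *$\hat W^t\to W^*$ and $\psi(\hat W^t)\to\psi(W^*)$;*
- *if $\psi$ is partly smooth at $W^*$ relative to $\mathcal M$, then $\hat W^t\in\mathcal M$ for all large $t$.*

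These lemmas give identification conditional on convergence.

**Theorem 1.** *Under the hypotheses of Lemma 1, the following holds almost surely. Suppose $\tilde W^t$ converges to a point $W^*$ at which $\psi$ is prox-regular and partly smooth relative to $\mathcal M$.*

*(a) We have $\tilde W^t\in\mathcal M$ for all large $t$, provided that*
$$(-D(W^*))\cap\partial\psi(W^*)\subseteq\operatorname{relint}\partial\psi(W^*). \tag{9}$$

*(b) If Assumption 2 holds, $\tau_t=O(t^{-\gamma})$ for some $\gamma>1/q$, and $W^*$ is isolated in $\mathcal Z$, then $\hat W^t\in\mathcal M$ for all large $t$, whether or not (9) holds.*

For $D=\{\nabla f\}$, condition (9) at a stationary point is (2). Thus part (a), with $q=2$, contains Theorem 2 of Huang and Lee (2022). Both parts allow $\beta_t=\sqrt t$ with a constant learning rate.

We now remove the hypotheses on the limit. Call a sequence *negligible* if it is $O(\epsilon_t^N)$ for every $N$.

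**Assumption 3.** We have $\inf_tc_t>0$, $\epsilon_t\to0$, and $\tau_t=O(t^{-\gamma})$ for some $\gamma>1/q$. The sequences $|\epsilon_t-\epsilon_{t-1}|/\tau_t$ and $1/\log t$ are negligible.

Appendix B verifies the conditions on $\epsilon_t$ and $\tau_t$ for
$$\beta_t=\sqrt t,\qquad \eta_t=\eta\,\frac{\log\log(t+2)}{t},\qquad\text{with any }\eta>0. \tag{10}$$
This schedule uses no constant of the problem. The learning rates $\eta t^{-\gamma}$ with $\gamma\in(1/q,1]$ are also admissible, with a different explicit $\beta_t$.

**Theorem 2.** *Let Assumptions 1–3 hold. For Lebesgue-almost every $W^0$, almost surely on $\mathcal B$, there is a bounded definable curve $z$ with*
$$0\in D(z(\epsilon))+\partial\psi(z(\epsilon))+\epsilon(z(\epsilon)-W^0)\quad\text{for all small }\epsilon>0, \tag{11}$$
*such that $\|\tilde W^t-z(\epsilon_t)\|$ and $\|W^t-z(\epsilon_t)\|$ are negligible. Consequently, there are $W^*\in\mathcal Z$ and $\kappa>0$ such that*
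$$\|\tilde W^t-W^*\|+\|W^t-W^*\|=O(\epsilon_t^\kappa). \tag{12}$$

Our main result follows.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix a finite partition of $\mathcal E$ into definable sets. For Lebesgue-almost every $W^0$, almost surely on $\mathcal B$, the sequences $W^t,\tilde W^t,\hat W^t$ converge to the same $W^*\in\mathcal Z$, and $F(\hat W^t)\to F(W^*)$. Moreover:*

*(a) If $\psi$ is partly smooth at $W^*$ relative to $\mathcal M$, there is $T_0$ such that*
$$\hat W^t\in\mathcal M\qquad\text{for all }t\ge T_0.$$

*(b) If in addition (9) holds, then also $\tilde W^t\in\mathcal M$ for all large $t$.*

*(c) If $D$ is single-valued near $W^*$, then $\tilde W^t$ eventually stays in one member of the partition. This needs neither partial smoothness nor (9).*

The regularizers in Section 4 are partly smooth at every point of their domains. For them, part (a) puts no condition on the limit. Any initialization with a density meets the requirement on $W^0$.

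The event $\mathcal B$ is certain if $\operatorname{dom}\psi$ is bounded. It also has probability one if $D$ and the noise moments are uniformly bounded and $\psi$ grows superlinearly; see Appendix A.2.

## 4 Applications in Deep Learning

### 4.1 Structured Sparsity

Let $f=\sum_ip_if_i$ be an average over finitely many augmented samples or minibatches, as with random crops and flips. Suppose each $f_i$ is composed of locally Lipschitz semialgebraic blocks (linear layers, ReLU, max pooling) and analytic blocks (sigmoid, softmax cross-entropy).

Suppose backpropagation uses an element of the Clarke Jacobian of each block. Its output then lies in the conservative field $D_i$ obtained by composing these Jacobians, and $D=\sum_ip_i\operatorname{conv}D_i$ is conservative for $f$ (Bolte and Pauwels, 2021). On a ball, analytic blocks are evaluated only on compact sets, so $f$ and $D$ are globally subanalytic there. The requirements on the loss in Assumptions 1 and 2 therefore hold. They also hold for compactly supported continuous augmentation when $f_\xi(W)$ is jointly analytic in $(\xi,W)$.

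For any matrices $A_j$, the regularizer $\psi(W)=\sum_j\|A_jW\|$ is convex and semialgebraic. It is partly smooth at every $W^*$ relative to
$$\{W:A_jW=0\text{ whenever }A_jW^*=0\}.$$
This covers the group LASSO, with or without overlaps, and total variation. By Theorem 3, on almost every bounded run, the zero groups of the output network are eventually exactly those of the limit. The nuclear norm gives the same conclusion for the rank.

### 4.2 Binary/Discrete Neural Networks

The binary formulation discussed by Huang and Lee (2022, Section 4.2) couples the weights, through a polynomial, to auxiliary variables in $[0,1]$. We put the polynomial in $f$ and let $\psi$ be the indicator of the bounds. Theorem 3 shows that every auxiliary variable with limit $0$ or $1$ eventually equals that value in $\hat W^t$, even when its multiplier vanishes.

## 5 Examples

We give two exact examples in place of experiments. In both, $n=1$ and $\xi$ is uniform on $\{-1,1\}$.

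**Condition (3) fails under ordinary noise.** Take $f_\xi(W)=W^2/2+\xi W$, $\psi=0$ and $c_t=1$. The two values of $\xi_{t+1}$ give values of $W^{t+1}$ that are $2\eta_{t+1}$ apart. So $|W^{t+1}-W^t|\ge\eta_{t+1}$ has conditional probability at least $1/2$, and almost surely occurs infinitely often. For $\beta_t=\sqrt t$ and $\eta_t\propto t^{-p}$ with $0\le p<1$, we have $\eta_{t+1}/\tau_t\to\infty$. Hence (3) fails almost surely.

**Existing methods fail at a degenerate limit.** Take $f_\xi(W)=\frac12(W-1)^2+\xi W$, and let $\psi$ be $|W|$ plus the indicator of $[-1,1]$. Then $W^*=0$ and $\mathcal M=\{0\}$.

For $W^0>0$, the solution of (11) is $z(\epsilon)=\epsilon W^0/(1+\epsilon)$. By Theorem 2, under (10) and for almost every such $W^0$, the unrounded $\tilde W^t$ is positive for all large $t$.

Norm-SGD with unit proximal parameter and steps $1/t$ produces $\operatorname{prox}_\psi(1-t^{-1}\sum_{k\le t}\xi_k)$. This is nonzero infinitely often, almost surely. In contrast, Theorem 3 gives $\hat W^t=0$ for all large $t$.

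## 6 Conclusions

With a random initial point and a slowly vanishing implicit regularization, bounded runs of RMDA converge on nonsmooth tame problems. A proximal rounding then recovers the exact structure of the limit without nondegeneracy. Useful bounds on the identification time, and an extension to adaptive preconditioners, remain open.

# Appendices

## A Proofs

Throughout, $a:=W^0$. Constants $C$, and those implicit in $O(\cdot)$, may depend on the sample path but not on iteration counters.

### A.1 Preliminaries

We use the following facts on definable sets (van den Dries, 1998; van den Dries and Miller, 1996; Miller, 1994).

- **(O1)** Sets described by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections. A definable set splits into finitely many $C^2$ cells on which a given definable function is $C^2$.
- **(O2)** In a definable family of functions on $[0,1]$, each member is $C^1$ and monotone between boundedly many breakpoints.
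- **(O3)** Definable maps do not increase dimension. For definable $A\subseteq\mathbb R^k\times\mathbb R^l$, the points of $\mathbb R^k$ with infinite fiber form a definable set of dimension at most $\dim A-1$. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$. Definable subsets of $\mathbb R^n$ of dimension less than $n$ are Lebesgue null.
- **(O4)** In a polynomially bounded structure, a definable real function of $\epsilon>0$ either vanishes near $0$ or is asymptotic to $c\epsilon^\theta$ as $\epsilon\downarrow0$, for some $c\neq0$ and $\theta\in\mathbb R$.

Under Assumption 2, the graph of $\partial\psi$ over $B_R$ is definable, since by convexity it suffices to test the subgradient inequality on $B_{R+1}$.

Define the convex sets
$$D_r(x):=\operatorname{conv}\Big(\bigcup_{y\in B(x,r)}D(y)\Big)+B_r.$$
Under Assumption 2 they form a definable family for bounded $(x,r)$, by Carathéodory's theorem. Since $D$ is closed, locally bounded and convex-valued,
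$$r_i\to0,\quad x_i\to x,\quad v_i\in D_{r_i}(x_i)\quad\Longrightarrow\quad\operatorname{dist}(v_i,D(x))\to0. \tag{13}$$

We next separate the noise from the recursion. For $q\in[1,2]$, a series of martingale differences $X_t$ converges almost surely on the event $\sum\mathbb E[\|X_t\|^q\mid\mathcal F_{t-1}]<\infty$ (Hall and Heyde, 1980, Theorem 2.17). So if $\sum\tau_t^q<\infty$, then almost surely on $\mathcal B$,
$$\pi^t:=\sum_{k>t}\tau_k(G^k-g^k)\to0.$$
Put $m^0:=0$ and $\bar m^t:=m^t+\pi^t$. From $m^t=m^{t-1}+\tau_t(G^t-m^{t-1})$ and $\tau_1=1$, we get
$$\bar m^t-\bar m^{t-1}=\tau_t(g^t-m^{t-1}),\qquad \bar m^t=\frac1{\alpha_t}\sum_{k\le t}s_k(g^k+\pi^{k-1}). \tag{14}$$
In particular, $m^t$ and $\bar m^t$ are bounded.

If $\tau_t=O(t^{-\gamma})$ with $\gamma>1/q$, fix $\nu\in(0,1/3]$ with $q(\gamma-\nu)>1$. The same theorem shows that $\sum t^\nu\tau_t(G^t-g^t)$ converges. Summation by parts then gives
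$$\|\pi^t\|=O(t^{-\nu})\quad\text{almost surely on }\mathcal B. \tag{15}$$

### A.2 Proof of Lemma 1

The point $W^t$ is a convex combination of $W^0,\tilde W^1,\dots,\tilde W^t$. The terms with index at most $k$ have total weight $\prod_{j=k+1}^t(1-c_j)\to0$. Hence $W^t\to W^*$, and $\operatorname{dist}(g^t,D(W^*))\to0$ by (13).

Since $\sum\tau_t=\infty$, we have $\alpha_t\to\infty$. The second identity in (14) and the convexity of $D(W^*)$ give $\operatorname{dist}(m^t,D(W^*))\to0$.

By (5), for every $W$,
$$\psi(\tilde W^t)\le\psi(W)+\langle m^t,W-\tilde W^t\rangle+\tfrac{\epsilon_t}2\|W-a\|^2. \tag{16}$$
Along a subsequence with $m^t\to g$, lower semicontinuity yields $\psi(W^*)\le\psi(W)+\langle g,W-W^*\rangle$ for all $W$. Thus $\psi(W^*)<\infty$ and $-g\in\partial\psi(W^*)$. Taking $W=W^*$ in (16) gives $\limsup\psi(\tilde W^t)\le\psi(W^*)$, so the values converge. ∎

For the boundedness claim after Theorem 3, suppose $D$ and the noise moments are uniformly bounded. Then (14) bounds $m^t$ almost surely, without reference to $\mathcal B$. Inequality (16) gives $\psi(\tilde W^t)\le C(1+\|\tilde W^t\|)$, which bounds $\tilde W^t$ if $\psi$ is superlinear.

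### A.3 Proof of Lemma 2

Let $\Pi$ be the projection onto the closed convex set $\partial\psi(W^*)$, and define
$$\Phi_\delta(H):=\delta^{-1}(I-\operatorname{prox}_{\delta\psi})(W^*+\delta H).$$
Both $\Phi_\delta$ and $\Pi$ are $1$-Lipschitz and fix each point of $\partial\psi(W^*)$.

Fix $H$ and let $Y=\Phi_\delta(H)$. Then $Y\in\partial\psi(W^*+\delta(H-Y))$, so monotonicity gives
$$\langle Y-U,H-Y\rangle\ge0\qquad\text{for all }U\in\partial\psi(W^*).$$
As $\delta\to0$, $Y$ stays bounded. Its cluster points lie in $\partial\psi(W^*)$ and satisfy the same inequality, which characterizes $\Pi(H)$. Thus $\Phi_\delta\to\Pi$ pointwise, and hence uniformly on compact sets. Since $\|\Phi_\delta(H)-\Pi(H)\|\le C(1+\|H\|)$, it follows that
$$\omega(\delta):=\sup_H\frac{\|\Phi_\delta(H)-\Pi(H)\|}{1+\|H\|^2}\to0.$$
Nonexpansiveness of $I-\operatorname{prox}_{\delta\psi}$ now gives
$$\|Y^t-\Pi(H^t)\|\le\|\tilde W^t-W^*\|/\delta_t+\omega(\delta_t)(1+\|H^t\|^2).$$
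By the strong law of large numbers, $S^t\to S^*:=\mathbb E[\Pi(H^1)]\in\partial\psi(W^*)$ almost surely.

The vector $S^*$ is an analogue of the classical Steiner point of a convex body, and it lies in the relative interior for a similar reason. Otherwise, some affine function $\langle w,\cdot-S^*\rangle$ would be nonpositive and not identically zero on $\partial\psi(W^*)$. The function $H\mapsto\langle w,\Pi(H)-S^*\rangle$ would be continuous and nonpositive with Gaussian mean zero, so it would vanish everywhere. This is impossible, as $\Pi$ maps onto $\partial\psi(W^*)$.

Finally, $W^*=\operatorname{prox}_{\delta_t\psi}(W^*+\delta_tS^*)$, so
$$\|\hat W^t-W^*\|\le\|\tilde W^t-W^*\|+\delta_t\|S^t-S^*\|=o(\delta_t).$$
Therefore the subgradients $S^t+(\tilde W^t-\hat W^t)/\delta_t\in\partial\psi(\hat W^t)$ converge to $S^*$. The subgradient inequalities at $\hat W^t$ and $W^*$ give $\psi(\hat W^t)\to\psi(W^*)$, and Fact 1 applies. ∎

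The vectors $H^t$ are independent of the run and do not affect it. By conditioning, Lemma 2 therefore applies to the random sequences $\tilde W^t$ and $\delta_t$.

### A.4 Proof of Theorem 1

(a) Suppose $\tilde W^t\notin\mathcal M$ along a subsequence. Pass to a further subsequence with $m^t\to g$. By Lemma 1 and (9), $-g\in\operatorname{relint}\partial\psi(W^*)$. By (6), $U^t\to-g$ along this subsequence. This contradicts Fact 1.

(b) Lemma 1 and $\alpha_t\to\infty$ give $\sigma_t\to0$, so $\delta_t\to0$. Consider the weights $s_k/\alpha_t$ in (14). By Markov's inequality, the indices with $\|W^{k-1}-\tilde W^t\|>\sigma_t^{1/3}$ have total weight at most $\sigma_t^{1/3}$. By (15) and Jensen's inequality, the weighted mean of $\|\pi^{k-1}\|$ is $O(\sigma_t^\nu)$. Also $\|\pi^t\|+\epsilon_t=O(\sigma_t^\nu)$, since $\sigma_t\ge\max\{1/t,\epsilon_t\}$. Hence (6) and (14) give
$$0\in D_{r_t}(\tilde W^t)+\partial\psi(\tilde W^t),\qquad r_t=O(\sigma_t^\nu).$$

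Choose $r_0>0$ with $\mathcal Z\cap B(W^*,r_0)=\{W^*\}$. The definable function
$$r\mapsto\sup\{\|x-W^*\|:x\in B(W^*,r_0),\ 0\in D_r(x)+\partial\psi(x)\}$$
tends to zero as $r\downarrow0$, by (13) and the closedness of the graph of $\partial\psi$. By (O4) it is $O(r^\theta)$ for some $\theta>0$. Thus $\|\tilde W^t-W^*\|=O(\sigma_t^{\nu\theta})=o(\delta_t)$, and Lemma 2 applies. ∎

### A.5 Proof of Theorem 2

We need three deterministic lemmas, stated under Assumptions 1 and 2. For a positive integer $R$, write
$$F_\epsilon:=F+\tfrac\epsilon2\|\cdot-a\|^2,\qquad \mathcal Z_r(\epsilon):=\{x\in B_R:0\in D_r(x)+\partial\psi(x)+\epsilon(x-a)\}.$$
The distance to the empty set is $+\infty$. The dimension bound in the first lemma is of the type proved by Drusvyatskiy and Lewis (2013).

**Lemma 3.** *For almost every $a$ and every $R$, the following hold.*

*(i) For small $\epsilon>0$, the set $\mathcal Z_0(\epsilon)$ consists of finitely many definable $C^1$ curves $z_i(\epsilon)$, possibly none. The set $F_\epsilon(\mathcal Z_0(\epsilon))$ consists of finitely many definable $C^1$ functions $v_j(\epsilon)$. For some $p>0$, distinct curves and distinct values are at least $\epsilon^p$ apart, and all their derivatives are bounded by $\epsilon^{-p}$.*

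*(ii) For each $N$ there is $N'$ such that, for small $\epsilon$ and $r\le\epsilon^{N'}$, every $x\in\mathcal Z_r(\epsilon)$ satisfies $\operatorname{dist}(x,\mathcal Z_0(\epsilon))<\epsilon^N$.*

*Proof.* Split $\Gamma:=\{(x,v):x\in B_R,\ v\in D(x)+\partial\psi(x)\}$ into $C^2$ cells on which $(x,v)\mapsto F(x)$ is $C^2$. Take a $C^1$ curve $(x(s),v(s))$ in a cell.

For almost every $s$, the chain rule for $f$ holds, and so $\psi\circ x=(F-f)\circ x$ is differentiable at $s$. For $U\in\partial\psi(x(s))$, the function $\psi(x(\cdot))-\langle U,x(\cdot)\rangle$ is minimized at $s$. Hence $(\psi\circ x)'(s)=\langle U,\dot x(s)\rangle$. It follows that $(F\circ x)'=\langle v,\dot x\rangle$ almost everywhere, and by continuity everywhere.

Thus $\sum v_i\,dx_i$ is exact on the cell, and the symplectic form $\sum dv_i\wedge dx_i$ vanishes on its tangent spaces. An isotropic subspace of $\mathbb R^{2n}$ has dimension at most $n$, so $\dim\Gamma\le n$.

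The set $\{(a,\epsilon,x):\epsilon>0,\ (x,\epsilon(a-x))\in\Gamma\}$ is in definable bijection with $\Gamma\times(0,\infty)$, so its dimension is at most $n+1$. By (O3), the pairs $(a,\epsilon)$ for which $\mathcal Z_0(\epsilon)$ is infinite form a set of dimension at most $n$. By (O3) again, for $a$ outside a null set, only finitely many $\epsilon$ have this property. Take the union of these null sets over $R$. Cell decomposition gives the curves and values, and (O4) gives $p$.

For (ii), let $\varphi(\epsilon)$ be the infimum of those $r\in[0,1]$ for which some $x\in\mathcal Z_r(\epsilon)$ has $\operatorname{dist}(x,\mathcal Z_0(\epsilon))\ge\epsilon^N$. Set $\varphi(\epsilon)=1$ if there are none. This function is definable. It is positive, since otherwise compactness and (13) would give a sequence of such points converging to a point of $\mathcal Z_0(\epsilon)$. By (O4), $\varphi(\epsilon)>\epsilon^{N'}$ for some $N'$ and all small $\epsilon$. ∎

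The second lemma replaces the descent lemma for smooth functions. Schechtman (2024) proved a related qualitative stability property of definable conservative fields.

**Lemma 4.** *For every $R$ there is $C$ with the following property. Let $x,y\in B_R$ and $r\in[0,1]$, and put $\lambda(s):=x+s(y-x)$. If $g:[0,1]\to\mathcal E$ is measurable and $g(s)\in\bigcup_{w\in B(\lambda(s),r)}D(w)$ almost everywhere, then*
$$f(y)-f(x)\le\int_0^1\langle g(s),y-x\rangle\,ds+Cr.$$

*Proof.* Let $L$ bound both $D$ and the Lipschitz constant of $f$ on $B_{R+1}$. Choose, definably in $(x,y,r,s)$, a pair $(w(s),v(s))$ that minimizes $\langle v,y-x\rangle$ over the compact set $\{(w,v):w\in B(\lambda(s),r),\ v\in D(w)\}$.

By (O2), $[0,1]$ splits into at most $J$ intervals on whose interiors all coordinates of $w$ and $v$ are $C^1$ and monotone. Here $J$ does not depend on $(x,y,r)$. For $[s_1,s_2]$ inside one of these interiors, conservativity and integration by parts give
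$$f(w(s_2))-f(w(s_1))=\int_{s_1}^{s_2}\langle v,y-x\rangle\,ds+\big[\langle v,w-\lambda\rangle\big]_{s_1}^{s_2}-\int_{s_1}^{s_2}\langle\dot v,w-\lambda\rangle\,ds.$$
Monotonicity gives $\int\|\dot v\|\le2nL$, so the last two terms total at most $(2n+2)Lr$. Replacing $w$ by $\lambda$ on the left costs at most $2Lr$. Now let $s_1,s_2$ tend to the endpoints, sum over the intervals, and use $\langle v(s),y-x\rangle\le\langle g(s),y-x\rangle$. This proves the claim with $C=(2n+4)LJ$. ∎

The third lemma is a standard form of quantitative differentiation; compare Dorronsoro (1985).

**Lemma 5.** *Let $x:[0,T]\to\mathcal E$ be $K$-Lipschitz and let $b\ge2$ be an integer. There is a partition of $[0,T]$ into $P$ equal intervals, with $b\le P\le b^{b^2}$, such that $\sum_ir_i\le3KT/b$. Here $r_i$ is the uniform distance, on the $i$th interval, between $x$ and its affine interpolant.*

*Proof.* Let $y_j$ interpolate $x$ affinely on $b^j$ equal intervals. Then $\dot y_j$ is the $L^2$ projection of $\dot x$ onto the corresponding step functions. By orthogonality, $\sum_{j=1}^{b^2}\|\dot y_{j+1}-\dot y_j\|_{L^2}^2\le K^2T$. By Cauchy–Schwarz, some $j\in\{1,\dots,b^2\}$ has $\|\dot y_{j+1}-\dot y_j\|_{L^1}\le KT/b$. On each of the $b^j$ intervals $I$ at that level,
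$$\sup_I\|x-y_j\|\le 2KTb^{-j-1}+\int_I\|\dot y_{j+1}-\dot y_j\|.$$
Summing proves the claim. ∎

We now prove the theorem. Fix $a$ as in Lemma 3 and a path in $\mathcal B$ on which (15) holds. Choose an integer $R$ such that all $W^t$ and $\tilde W^t$ lie in $B_{R-1}$. The rest of the argument is deterministic.

**Step 1: a Lipschitz curve close to the iterates.** Let $X(m,\epsilon)$ be the minimizer of $\langle m,\cdot\rangle+\psi+\frac\epsilon2\|\cdot-a\|^2$. For $x=X(m,\epsilon)$, $x'=X(m',\epsilon')$ and $\Delta=x'-x$, monotonicity of $\partial\psi$ gives
$$\langle m'-m,\Delta\rangle\le-\epsilon'\|\Delta\|^2+|\epsilon'-\epsilon|\,\|x-a\|\,\|\Delta\|. \tag{17}$$
Hence
$$\|\Delta\|\le\big(\|m'-m\|+|\epsilon'-\epsilon|\,\|x-a\|\big)/\epsilon'. \tag{18}$$

Put $u_t:=\sum_{k\le t}\tau_k$. Let $m(u)$ and $\epsilon(u)$ be the piecewise affine functions with values $\bar m^t$ and $\epsilon_t$ at $u_t$. Set $x(u):=X(m(u),\epsilon(u))$, and $g(u):=g^t$ on $(u_{t-1},u_t]$. By (14), $m(\cdot)$ is bounded and Lipschitz.

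Let $u\in[u_{t-1},u_t]$. By (14) and (15), both $m(u)-m^{t-1}$ and $m^t-m^{t-1}$ are $O(t^{-\nu})$. Assumption 3 gives $1/\epsilon_t=O(\log t)$ and $|\epsilon_t-\epsilon_{t-1}|=O(\tau_t)$. By (18), therefore, $x(u)-\tilde W^{t-1}$ and $\tilde W^t-\tilde W^{t-1}$ are $O(t^{-\nu}\log t)$. Moreover,
$$\|W^t-\tilde W^t\|\le(1-\inf_kc_k)\big(\|W^{t-1}-\tilde W^{t-1}\|+\|\tilde W^t-\tilde W^{t-1}\|\big),$$
so $W^t-\tilde W^t$ obeys the same bound. Since $\dot m(u)=g^t-m^{t-1}$, for large $t$ and $u\in(u_{t-1},u_t)$ we obtain
$$\|x(u)-W^{t-1}\|,\quad\|x(u)-\tilde W^{t-1}\|,\quad\|\dot m(u)+m(u)-g(u)\|\ \le\ t^{-\nu/2}. \tag{19}$$
In particular, $x(u)\in B_R$ eventually.

**Step 2: time windows.** For each fixed $N\ge1$, Assumption 3 and the mean value theorem give
$$|\epsilon_t^{-N}-\epsilon_{t-1}^{-N}|\le\tau_t\quad\text{for large }t. \tag{20}$$
The case $N=1$ shows that $u_t\to\infty$.

Start from a large $t_0$. Given $t_k$, put $\mu_k:=\epsilon_{t_k}$, and let $t_{k+1}$ be the first $t$ with $u_t-u_{t_k}\ge1/\mu_k$. The window $I_k:=[u_{t_k},u_{t_{k+1}}]$ has length $T_k\in[1/\mu_k,2/\mu_k]$.

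From now on, $\rho_k$ denotes a nonnegative sequence that is $O(\mu_k^N)$ for every $N$. It may change from line to line, and all statements are for large $k$.

Summing (20) within a window gives $(\mu_k/\epsilon_t)^N=1+O(\mu_k^{N-1})$ for $t_k\le t\le t_{k+1}$. Since $N$ is arbitrary, this and Assumption 3 yield
$$|\epsilon(u)-\mu_k|+|\dot\epsilon(u)|\le\rho_k\quad\text{almost everywhere on }I_k. \tag{21}$$
It follows that $\mu_{k+1}^{-N}-\mu_k^{-N}\to0$. Hence $\mu_k^{-N}=O(k)$, and
$$\sum_k\mu_k^N=\infty\quad\text{for every }N. \tag{22}$$

Define $x_k:=x(u_{t_k})$, $E_k:=F_{\mu_k}(x_k)$ and $d_k:=\operatorname{diam}x(I_k)$. The numbers $E_k$ are finite and bounded below.

**Step 3: descent.** We claim that
$$E_{k+1}\le E_k-\tfrac18\mu_k^2d_k^2+\rho_k. \tag{23}$$

By (18) and (21), $x(\cdot)$ is $K$-Lipschitz on $I_k$ with $K=C/\mu_k$. Apply Lemma 5 with $b=\lceil(\log t_k)^{1/3}\rceil$. Write $h=T_k/P$ for the length of the pieces, and put $\zeta=t_k^{-\nu/2}$. Since $1/\log t$ is negligible and $P\le b^{b^2}=t_k^{o(1)}$,
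$$h+Kh+\sum_i(r_i+\zeta)\le\rho_k. \tag{24}$$

Consider the $i$th piece. Let $x,m,\epsilon$ and $x',m',\epsilon'$ be the values at its left and right ends. Put $\Delta_i=x'-x$, and let $\bar g$ be the mean of $g(\cdot)$ over the piece. By (19) and Lemma 4,
$$f(x')-f(x)\le\langle\bar g,\Delta_i\rangle+C(r_i+\zeta).$$
The convex function $\psi+\frac{\mu_k}2\|\cdot-a\|^2$ has the subgradient $-m'+(\mu_k-\epsilon')(x'-a)$ at $x'$. Its increment from $x$ to $x'$ is therefore at most $-\langle m',\Delta_i\rangle+\rho_k\|\Delta_i\|$. Integrating the last bound in (19) gives
$$\bar g-m'=(m'-m)/h+O(h+\zeta).$$
We add the two increments and use (17), with $|\epsilon'-\epsilon|\le h\rho_k$ and $\epsilon'\ge\mu_k/2$. This gives, uniformly in $i$,
$$F_{\mu_k}(x')-F_{\mu_k}(x)\le-\frac{\mu_k}{2h}\|\Delta_i\|^2+\rho_k\|\Delta_i\|+C(r_i+\zeta).$$

Let $\Lambda:=\sum_i\|\Delta_i\|\le KT_k$. By Cauchy–Schwarz, $\sum_i\|\Delta_i\|^2/h\ge\Lambda^2/T_k$. Summing over $i$ and using (24), we get
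$$F_{\mu_k}(x_{k+1})\le E_k-\tfrac14\mu_k^2\Lambda^2+\rho_k.$$
Finally, $d_k\le\Lambda+2Kh$ implies $\Lambda^2\ge d_k^2/2-\rho_k$, and $|E_{k+1}-F_{\mu_k}(x_{k+1})|\le\rho_k$ by (21). This proves (23).

**Step 4: little motion implies approximate stationarity.** For $u\in I_k$, variation of constants in (19) gives
$$m(u)=e^{-(u-u_{t_k})}m(u_{t_k})+\int_{u_{t_k}}^ue^{-(u-s)}g(s)\,ds+O(\zeta). \tag{25}$$
On $I_k$ we have $g(s)\in D_{d_k+\zeta}(x_{k+1})$ almost everywhere. Also $e^{-T_k}\le e^{-1/\mu_k}\le\rho_k$. Therefore
$$m(u_{t_{k+1}})\in D_{d_k+\rho_k}(x_{k+1}),\qquad x_{k+1}\in\mathcal Z_{d_k+\rho_k}(\mu_{k+1}). \tag{26}$$
By Lemma 3(ii), for every $N$ there is $N'$ such that
$$d_k\le\mu_k^{N'}\quad\Longrightarrow\quad\operatorname{dist}(x_{k+1},\mathcal Z_0(\mu_{k+1}))<\mu_{k+1}^N. \tag{27}$$

Let $\chi_k:=\min_j|E_k-v_j(\mu_k)|$, with $\min\emptyset=+\infty$. The convex function $\psi$ has subgradients of uniformly bounded norm at $x_k$ and at the points of $\mathcal Z_0(\mu_k)$, and $f$ is Lipschitz on $B_R$. Hence $\chi_k\le C\operatorname{dist}(x_k,\mathcal Z_0(\mu_k))$. Combine this with (23) and with (27) for the exponent $N+1$. We find that for every $N$ there is $N''$ with
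$$\chi_{k+1}\ge\tfrac12\mu_{k+1}^N\quad\Longrightarrow\quad E_{k+1}\le E_k-\mu_k^{N''}. \tag{28}$$

**Step 5: the run settles on one curve.** The errors in (23) need not be summable. We handle them by showing that certain moving levels cannot be crossed upward. This adapts a classical argument in stochastic approximation (Benaïm et al., 2005).

Fix $N>p$. Consider one of the finitely many levels $L_k:=v_j(\mu_k)\pm\mu_k^N$. By Lemma 3(i) and (21), $|L_{k+1}-L_k|\le\rho_k$, and $L_k$ is at distance $\mu_k^N$ from the set of all values $v_i(\mu_k)$.

Suppose $E_k\le L_k$ and $E_{k+1}>L_{k+1}$. By (23), $0<E_{k+1}-L_{k+1}\le\rho_k$, so $\chi_{k+1}\ge\frac12\mu_{k+1}^N$. Then (28) gives
$$E_{k+1}-L_{k+1}\le-\mu_k^{N''}+\rho_k<0,$$
a contradiction. Thus, for large $k$, once $E_k\le L_k$ holds it holds forever. The truth value of each of these inequalities is therefore eventually constant.

Two cases remain. Either $\chi_k\ge\mu_k^N$ for all large $k$, or some fixed $j$ satisfies $|E_k-v_j(\mu_k)|\le\mu_k^N$ for all large $k$. In the first case, which includes the case of empty $\mathcal Z_0(\epsilon)$, (28) and (22) force $E_k\to-\infty$. This is impossible. In the second case, $|E_{k+1}-E_k|=O(\mu_k^N)$.

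Since $N>p$ was arbitrary, (23) gives $d_k\le\rho_k$. Then (27) gives $\operatorname{dist}(x_k,\mathcal Z_0(\mu_k))\le\rho_k$. From one window to the next, $x_k$ and each $z_i(\mu_k)$ move by at most $\rho_k$, while distinct curves are at least $\mu_k^p$ apart. So the curve nearest to $x_k$ is eventually a fixed curve $z$. By (19), (21) and $d_k\le\rho_k$, both $\|\tilde W^t-z(\epsilon_t)\|$ and $\|W^t-z(\epsilon_t)\|$ are negligible.

The bounded definable curve $z$ has a limit $W^*$ as $\epsilon\downarrow0$. By (O4), $\|z(\epsilon)-W^*\|=O(\epsilon^\kappa)$ for some $\kappa>0$. This proves (12). Step 2 showed that $\sum\tau_t=\infty$, so Lemma 1 applies and gives $W^*\in\mathcal Z$. ∎

We record one more consequence. By (25), on $I_k$ the vector $m(u)$ is within $O(\zeta)$ of a convex combination of $m(u_{t_k})$ and values of $g(\cdot)$. Using (26) for the preceding window, together with (15) and $d_k\le\rho_k$, we obtain
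$$m^t\in D_{r_t}(z(\epsilon_t))\quad\text{for a negligible sequence }r_t. \tag{29}$$

### A.6 Proof of Theorem 3

Theorem 2 gives convergence of $W^t$ and $\tilde W^t$, so $\sigma_t\to0$ and $\delta_t\to0$. Since $\sigma_t\ge\epsilon_t$, the bound (12) gives $\|\tilde W^t-W^*\|=o(\delta_t)$. Also $\partial\psi(W^*)\ne\emptyset$, because $W^*\in\mathcal Z$. Lemma 2 now yields the convergence of $\hat W^t$ and $F(\hat W^t)$, as well as (a). Part (b) follows from Theorem 1(a).

For (c), fix a member $A$ of the partition and an integer $R$. The set
$$Q:=\{x+U:x\in A\cap B_R,\ U\in\partial\psi(x)\}=\operatorname{prox}_\psi^{-1}(A\cap B_R)$$
is definable, and its boundary has dimension at most $n-1$.

Consider the pairs $(\epsilon,y)\in(0,\infty)\times\operatorname{bd}Q$ for which $x=\operatorname{prox}_\psi(y)$ lies in $B_R$ and $D(x)$ is a singleton $\{g(x)\}$. Their image under
$$(\epsilon,y)\mapsto\big(\epsilon,\ x+(y-x+g(x))/\epsilon\big)$$
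has dimension at most $n$. By (O3), for almost every $a$, this image contains $(\epsilon,a)$ for only finitely many $\epsilon$. We discard the exceptional $a$ for all $A$ and $R$.

Now take a path, $R$ and $z$ as in Appendix A.5, and suppose $D(x)=\{g(x)\}$ near $W^*$. For small $\epsilon$, set
$$y(\epsilon):=z(\epsilon)-g(z(\epsilon))-\epsilon(z(\epsilon)-a).$$
By (11), $\operatorname{prox}_\psi(y(\epsilon))=z(\epsilon)$. If $y(\epsilon)\in\operatorname{bd}Q$, the map above sends $(\epsilon,y(\epsilon))$ to $(\epsilon,a)$. Hence $y(\epsilon)\notin\operatorname{bd}Q$ for small $\epsilon$.

By definability, $y(\epsilon)$ either lies in $Q$ for all small $\epsilon$ or lies outside $Q$ for all small $\epsilon$. By (O4), the same is true of the whole ball $B(y(\epsilon),\epsilon^N)$ for some $N$.

On a small closed ball around $W^*$, the map $g$ is continuous, since it is bounded and has a closed graph. Its modulus of continuity is definable, so $g$ is Hölder continuous there by (O4). Thus (29) shows that $\|m^t-g(z(\epsilon_t))\|$ is negligible. By (6) and Theorem 2, so is $\|\tilde W^t+U^t-y(\epsilon_t)\|$.

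Therefore the membership of $\tilde W^t+U^t$ in $Q$ is eventually constant. Since $\tilde W^t=\operatorname{prox}_\psi(\tilde W^t+U^t)\in B_R$, the membership of $\tilde W^t$ in $A$ is eventually constant too. The partition is finite, so (c) follows. ∎

## B Admissible Schedules

Let $\ell(t):=\log\log(t+2)$. For the schedule (10), comparison with an integral and integration by parts give
$$\alpha_t=\eta\sum_{k\le t}\frac{\ell(k)}{\sqrt k}=2\eta\sqrt t\,\ell(t)+O\Big(\frac{\sqrt t}{\log t}\Big).$$
Hence $\epsilon_t\sim1/(2\eta\ell(t))$ and $\tau_t=\frac1{2t}(1+O(1/\log t))$. It follows that
$$\frac{\epsilon_t}{\epsilon_{t-1}}=\Big(1-\frac1t\Big)^{-1/2}(1-\tau_t)=1+O\Big(\frac1{t\log t}\Big).$$
Thus $|\epsilon_t-\epsilon_{t-1}|/\tau_t=O(1/\log t)$. Since $1/\log t=O(\ell(t)^{-N})$ for every $N$, Assumption 3 holds with $\gamma=1$ whenever $\inf_tc_t>0$.

For $\eta_t=\eta t^{-\gamma}$ with $\gamma\in(1/q,1]$, define
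$$\epsilon_t:=\frac{\ell(1)}{\eta\,\ell(t)},\qquad\tau_t:=\eta_t\epsilon_t,\qquad\alpha_t:=\prod_{k=2}^t(1-\tau_k)^{-1},\qquad\beta_t:=\epsilon_t\alpha_t.$$
Then $\tau_1=1$, $\tau_t<1$ for $t\ge2$, and $\eta_t\beta_t=\alpha_t-\alpha_{t-1}$ with $\alpha_0=0$. These definitions therefore agree with (4). Moreover, $\tau_t=O(t^{-\gamma})$ and $|\epsilon_t-\epsilon_{t-1}|/\tau_t=O(1/\log t)$, so Assumption 3 again holds whenever $\inf_tc_t>0$.
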